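# Exact convergence exponent of the extragradient method with a fixed step size ratio and predetermined step sizes for smooth monotone equations in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xie, Cai and Tan multiplied the second step size of the subgradient extragradient method by a parameter $k\in(0,1]$ and observed faster convergence in experiments. We determine how much this parameter can gain for unconstrained monotone Lipschitz equations with a $\nu$-Hölder derivative, $0<\nu\le1$, when the step sizes are fixed in advance and no inertial or viscosity term is used. The best worst-case residual after $N$ iterations is $N^{-\alpha^*+o(1)}$, where
$$\alpha^*=\frac1{2+\nu}\Big(1+\frac{2\nu}{\pi}\arccos\frac{\sqrt k}{2}\Big).$$
Recursive step size sequences approach this exponent, and a matching lower bound holds for every predetermined nonnegative sequence. The exponent exceeds the classical value $1/2$ and increases strictly as $k$ decreases. For a Lipschitz derivative it equals $5/9$ at $k=1$ and tends to $2/3$ as $k\to0$.

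**KEYWORDS** Extragradient method; monotone operator; step size schedule; convergence rate; lower bound

**MATHEMATICS SUBJECT CLASSIFICATION** 47H05; 47J25; 65K15; 90C60

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. We study the problem
$$\text{find }x^*\in\mathcal H\text{ such that }F(x^*)=0.\tag{1}$$
This is the equilibrium problem on $\mathcal H$ for the bifunction $f(x,y)=\langle F(x),y-x\rangle$, and it includes smooth convex–concave saddle point problems. Accuracy is measured by the residual $\|F(x)\|$.

The standard explicit method for (1) is the extragradient method of Korpelevich [1]. Censor et al. [2] gave its subgradient version for constrained problems. Xie, Cai and Tan [3] combined that version with inertia, viscosity and a self-adaptive rule, and multiplied the second step size by $k\in(0,1]$. Without constraints, the basic step of their Algorithm 4 is the following.

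> **Algorithm 1**
>
> **Initialization:** Fix $k\in(0,1]$, step sizes $\tau_n\ge0$ and $x_0\in\mathcal H$.
>
> **Step 1.** Compute $y_n=x_n-\tau_nF(x_n)$.
>
> **Step 2.** Compute $x_{n+1}=x_n-k\tau_nF(y_n)$.

Unequal step sizes were used earlier for stochastic and nonmonotone problems [4,5]. The experiments in [3] suggest that $k<1$ accelerates convergence, and non-monotone step sizes are proposed there as a further source of speed. No rate is proved. This raises the question of the best rate that the two devices can achieve together.

For $k=1$ and a small constant step size, the residual is $O(N^{-1/2})$ [6], and this order is sharp [7]. Adding an anchor gives the optimal order $N^{-1}$ [8]. Wu et al. [9] recently showed that step sizes alone accelerate the extragradient method on biaffine saddle point problems. They obtained the sharp exponent $2/3$ for $k=1$, and exponents arbitrarily close to $1$ with unequal step sizes. Their analysis diagonalizes the operator and does not cover nonlinear $F$.

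For gradient descent on nonlinear convex functions, the corresponding question led to the silver step sizes [10], to the lower bound of Ma and Chen [11], and finally to matching lower bounds [12,13].

In this paper we answer the question for Algorithm 1 with predetermined step sizes and operators whose derivative is $\nu$-Hölder continuous. Put
$$\beta_k=\frac{\pi}{2\arccos(\sqrt k/2)}\in\Big(1,\frac32\Big],\qquad \alpha(\beta)=\frac{\beta+\nu}{\beta(2+\nu)},\qquad\alpha^*=\alpha(\beta_k).\tag{2}$$
Theorem 3.1 gives step sizes with rate $N^{-\alpha^*+\epsilon}$ for any $\epsilon>0$. Theorem 3.2 shows that no predetermined nonnegative step sizes improve on $N^{-\alpha^*-\epsilon}$.

Several ingredients come from earlier work. Power-law step sizes, and the use of a Mellin integral for upper and lower bounds in the linear case, are due to [9]. The recursive arrangement of steps follows [10], and fitting a hard problem to selected long steps follows [11]. We also use the suffix averaging argument of Shamir and Zhang [14] and a chain construction in the tradition of [15]. The new tools are a family of norms that follows the changing derivative along the iteration, and a monotone operator that converts between slow and fast rotations at prescribed times.

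## 2. Preliminaries

Fix $k,\nu\in(0,1]$. A pair $(F,x_0)$ is *admissible* if:

- (A1) $F$ is monotone and Fréchet differentiable, and $\|F'(x)\|\le1$ for all $x$;
- (A2) $\|F'(x)-F'(y)\|\le\|x-y\|^\nu$ for all $x,y$;
- (A3) $F$ has a zero $x^*$ with $\|x_0-x^*\|\le1$.

The three constants are a normalization. If they are bounded by $C_0\ge1$ instead, then $C_0^{-3}F(C_0\,\cdot)$ with starting point $x_0/C_0$ is admissible. The iterates correspond after multiplying the step sizes by $C_0^2$.

The letters $c,C$ denote positive constants that depend only on fixed parameters. Complex spaces are regarded as real Hilbert spaces when monotonicity is discussed. Write $v_n=F(x_n)$ and $w_n=F(y_n)$. Expanding the square and using $k\le1$ gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-2k\tau_n\langle w_n,y_n-x^*\rangle-k\tau_n^2\big(\|v_n\|^2-\|w_n-v_n\|^2\big).\tag{3}$$
For a linear operator $M$, one iteration applies $p(\tau_nM)$, where
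$$p(z)=1-kz+kz^2.$$
Both roots of $p$ have real part $1/2$. Call a function *regular* if it is analytic in a neighbourhood of $\{\operatorname{Re}z\ge0\}\cup\{\infty\}$.

**Lemma 2.1 ([16]):** *If $U$ is regular and $M,M'$ are bounded monotone linear operators, then, for $t>0$,*
$$\|U(M)\|\le\sup_{\omega\in\mathbb R}|U(i\omega)|,\qquad\|U(tM)-U(tM')\|\le C_U\,t\|M-M'\|.$$

The first bound is von Neumann's inequality. The second follows from Cauchy's formula on a contour in the open left half-plane and the resolvent identity.

**Lemma 2.2:** *Let $\lambda=k/64$. If $M$ is linear and monotone with $\|M\|\le1$, then $\|(I+\lambda M)p(M/2)\|\le1$.*

*Proof:* Put $y=x-Mx/2$ and $x^+=p(M/2)x$. By (3),
$$\|x^+\|^2\le\|x\|^2-k\langle My,y\rangle-\tfrac{3k}{16}\|Mx\|^2.$$
Also $\|Mx^+\|\le2\|Mx\|$ and $\|x^+-y\|\le\frac54\|Mx\|$, so $\langle Mx^+,x^+\rangle\le2\langle My,y\rangle+4\|Mx\|^2$. Expanding $\|x^++\lambda Mx^+\|^2$ gives the claim. ∎

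Define
$$\varphi(t)=\log|p(it)|=\tfrac12\log\big(1-k(2-k)t^2+k^2t^4\big),\qquad I_\beta(t)=\int_0^t\varphi(r)r^{-1-\beta}\,dr.$$
The function $\varphi$ is negative on $(0,t_*)$ and positive beyond $t_*=\sqrt{(2-k)/k}\ge1$.

**Lemma 2.3:** *For $1<\beta<2$, the number $I_\beta(\infty)$ has the sign of $\beta_k-\beta$.*

*Proof:* With $r=kt^2$ we have $\varphi(t)=\log|1+e^{i\pi/\beta_k}r|$. For $0<a<1$ and $|\arg z|<\pi$,
$$\int_0^\infty\log(1+zr)\,r^{-1-a}\,dr=\frac{\pi z^a}{a\sin\pi a}.$$
Taking $a=\beta/2$ shows that the sign is that of $\cos(\pi\beta/(2\beta_k))$. ∎

## 3. Main results

### 3.1. An accelerated step size sequence

Fix $\beta\in(\beta_k,2)$ and $\delta\in(0,1)$. The first lemma provides the pattern that is repeated at every scale.

**Lemma 3.1:** *There are $B>1$, numbers $b_1,\dots,b_{m-1}\in[0,B]$ with maximum $B$, and functions $U_1,\dots,U_m$ with the following properties. Each $U_i^{\pm1}$ is regular, $U_i(0)=1$, $U_i(\infty)>0$, and*
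$$U_m(z)=\frac1{U_1(z)}=\frac{1+Bz}{1+z},\qquad|U_{i+1}(z)p(b_iz)|\le|U_i(z)(1+z)^2|\quad(z\in i\mathbb R).\tag{4}$$
*The numbers $\kappa_i=\max\{U_i(\infty),1/U_i(\infty)\}$ satisfy*
$$\kappa_i\le B,\qquad\sum_i\kappa_i\le B^\beta,\qquad\sum_i\kappa_i^2\le B^{2+\delta}.\tag{5}$$

*Proof:* In this proof constants do not depend on $B$. Take $\gamma\in(\beta_k,\beta)$ and an integer $Q\ge1$. Put $c_l=B(Q/l)^{1/\gamma}$ for integers $Q\le l\le QB^\gamma$. The variation of $\varphi$ on $[0,t]$ is at most $C\log(1+t^2)$. Comparing the sum with an integral therefore gives, for $\omega>0$,
$$\sum_l\varphi(c_l\omega)\le Q\gamma(B\omega)^\gamma\big(I_\gamma(B\omega)-I_\gamma(\omega)\big)+C\log(1+B^2\omega^2).$$
By Lemma 2.3 and the sign pattern of $\varphi$, we have $t^\gamma I_\gamma(t)\le-c\log(1+t^2)$ for all $t>0$. For $\omega\le1$ we have $|\omega^\gamma I_\gamma(\omega)|\le C\omega^2$. For $\omega\ge1$ we have $I_\gamma(B\omega)-I_\gamma(\omega)\le C\omega^{-\gamma}\log(1+\omega^2)$. Fixing $Q$ large, we obtain in both cases
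$$\log(1+B^2\omega^2)+\sum_l\varphi(c_l\omega)\le CB^\gamma\log(1+\omega^2).$$
Hence there is an integer $m_0\le CB^\gamma$, larger than the number of the $c_l$, such that
$$G(z)=\frac{(1+Bz)^2}{(1+z)^2}\prod_l\frac{p(-c_lz)}{(1+z)^2}\quad\text{satisfies}\quad|G(i\omega)|^{1/m_0}\le|1+i\omega|.$$
Both $G$ and $1/G$ are regular, so $G$ has a regular $m_0$-th root equal to $1$ at $0$.

Let $(b_i)$ consist of the $c_l$ and $m_0$ zeros, with every $c_l$ between two zeros. Put $V_1=(1+z)/(1+Bz)$ and
$$V_{i+1}=V_i\frac{(1+z)^2}{p(-b_iz)}\quad\text{if }b_i\ne0,\qquad V_{i+1}=V_iG^{1/m_0}\quad\text{if }b_i=0.$$
Then $V_m=1/V_1$. Define $U_i=V_i\,(1+\varepsilon r_iz)/(1+\varepsilon z)$, where the numbers $r_i>0$ are chosen as follows:

- $r_1=r_m=1$.
- If $b_i\neq0$, take $r_i=r_{i+1}$ so that $U_i(\infty)=\sqrt k\,b_i$. Then $U_{i+1}(\infty)=1/(\sqrt k\,b_i)$.
- For every remaining index, make $U_i(\infty)=1$.

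Take $\varepsilon>0$ with $\varepsilon r_i\le1$ for all $i$. The inequality in (4) is an equality if $b_i\ne0$, and follows from the bound on $G$ if $b_i=0$. Since $1<\gamma<2$, we have $\sum\kappa_i\le CB^\gamma$ and $\sum\kappa_i^2\le CB^2$. Thus (5) holds for large $B$. ∎

Fix these objects and put
$$s_j=\lambda B^j,\qquad\chi=1+\frac{\beta+7\delta}{\nu},\qquad r_j=s_j^{-\chi},\qquad H_j=\lceil s_j^{4\delta}\rceil.$$
Define finite lists of step sizes by
$$W_0=(\tfrac12,\tfrac12),\qquad W_{j+1}=(W_j,\,b_1s_j,\,W_j,\,b_2s_j,\dots,b_{m-1}s_j,\,W_j).$$

> **Algorithm 2**
>
> **Initialization:** Choose a large constant $\Gamma$, then a large integer $J_0$, then a small $\tau>0$.
>
> **Step 1.** Perform $\lceil\tau^{-3}\rceil$ iterations of Algorithm 1 with step size $\tau$.
>
> **Step 2.** For $J=J_0,J_0+1,\dots$, continue Algorithm 1 with $H_J+\lceil\Gamma(s_Jr_J)^{-2}\rceil$ consecutive copies of $W_J$.

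**Remark 3.1:** All parameters depend only on $k,\nu,\beta,\delta$. Zero step sizes are kept for bookkeeping and may be deleted.

Write $s=s_J$ and $H=H_J$, and call a copy of $W_J$ a *block*. A block contains a step of size $s$. Since $m\le B^\beta<B^2$, it satisfies $s^2\le\sum\tau_n^2\le Cs^2$.

**Lemma 3.2:** *One can attach functions $R_n$ to the iterates of a block, and numbers $s(n)\ge\lambda$ and $\kappa(n)\ge1$ to its steps, so that the following hold for all monotone linear $M,M'$ of norm at most $1$.*

(a) *The first function is $(1+sz)^{-1}$, the last is $1+sz$, and $\|R_{n+1}(M)p(\tau_nM)R_n(M)^{-1}\|\le1$.*

(b) *The number $X_n=\|R_n(M)^{-1}\|+s(n)\|MR_n(M)^{-1}\|$ satisfies*
$$X_n\le C\kappa(n),\qquad X_n\big(\|R_{n+1}(M)\|+s(n)\|MR_{n+1}(M)\|\big)\le C\kappa(n).$$

(c) $\|R_n(M')R_n(M)^{-1}-I\|\le CJs\|M'-M\|$.

(d) $\tau_n\le Cs(n)$, $\ s(n)\kappa(n)\le s$, $\ \sum s(n)\kappa(n)\le Cs^\beta$ *and* $\ \sum s(n)^2\kappa(n)^2\le Cs^{2+\delta}$.

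*Proof:* Give the three iterates of $W_0$ the functions $(1+s_0z)^{-1}$, $1$ and $1+s_0z$. In $W_{j+1}$, multiply the functions of the $i$-th copy of $W_j$ by $U_i(s_jz)$. Then (a) follows from (4) and Lemmas 2.1 and 2.2.

Consider a step $b_{i_j}s_j$ which, for each $l>j$, lies in the $i_l$-th copy of $W_l$ inside $W_{l+1}$. Put
$$s(n)=s_j,\qquad\kappa(n)=\prod_{l=j}^{J-1}\kappa_{i_l},\qquad\Pi(z)=\prod_{l=j}^{J-1}U_{i_l}(s_lz).$$
For a step of $W_0$, use the same definitions with $j=0$, where $i_0$ is the position of that copy of $W_0$. Then (d) follows by summing (5) over the levels.

We have $\log|U_i(z)|=O(|z|)$ for $|z|\le1$ and $\log|U_i(z)/U_i(\infty)|=O(1/|z|)$ for $|z|\ge1$ in the right half-plane. The $s_l$ form a geometric sequence. Hence $|\Pi(z)|$ is comparable, uniformly in $J$, to the product of the $U_{i_l}(\infty)$ over those $l$ with $s_l|z|\ge1$. Consequently
$$\sup|\Pi|\cdot\sup|1/\Pi|\le C\kappa(n),\tag{6}$$
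and both factors are at least $1$. Up to commuting factors that are bounded with bounded inverses, $R_n(M)$ equals $(I+s_jM)\Pi(M)$ and $R_{n+1}(M)$ equals $(I+s_jM)^{-1}\Pi(M)$. This gives (b).

For (c), order the factors $f$ of $R_n$ by decreasing level, with the power of $1+s_jz$ last. Let $O_f$ be the product of the factors preceding $f$. Then
$$R_n(M')R_n(M)^{-1}-I=\sum_fO_f(M')\big(f(M')f(M)^{-1}-I\big)O_f(M)^{-1}.$$
At level $l$, the middle factor has norm at most $Cs_l\|M'-M\|$. By (6), the outer factors together contribute at most $CB^{J-l}$. Summing proves (c). ∎

For a block, define its mean and minimal squared residual by
$$a=\frac{\sum\tau_n^2\|v_n\|^2}{\sum\tau_n^2},\qquad\underline a=\min_n\|v_n\|^2.$$

**Lemma 3.3:** *Let $F$ satisfy* (A1)–(A2) *and let $J$ be large. Run $H$ consecutive blocks from a point with residual at most $r\le Jr_J$. Then:*

(a) *the residual at the end of each block is at most $2r$, and the path has length at most $CHs^\beta r$;*

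(b) *in the last block, $\sum\tau_n^2\|w_n-v_n\|(\|v_n\|+\|w_n\|+r)\le Cs^{2-\delta}r^2$;*

(c) *the final residual is at most $C_*(\sqrt a+s^{-\delta}r)$, where $a$ belongs to the last block and $C_*$ is a constant.*

*Proof:* In block $l$ put
$$Q_l(z)=\frac{1+\sqrt l\,sz}{1+sz},\qquad\mathcal E_n(M)=\|Q_l(M)R_n(M)v_n\|.$$
We have $\|Q_l(M)^{-1}\|\le1$ and $\|Q_l(M)\|\le\sqrt H$. Passing to the next block does not increase $\mathcal E$, because $|Q_{l+1}/Q_l|\le|1+sz|^2$ on the imaginary axis. Initially $\mathcal E\le r$.

Divide all the steps into consecutive pieces with $s\le\sum s(n)\kappa(n)\le2s$, allowing the last piece to be smaller. There are at most $CHs^{\beta-1}$ pieces. On each piece, let $M$ be the derivative of $F$ at its first iterate. We show by induction that $\mathcal E_n\le2r$.

The mean value formula gives
$$w_n=v_n-\tau_n(M+E)v_n,\qquad v_{n+1}=p(\tau_nM)v_n+k\tau_n^2MEv_n-k\tau_nE'w_n,\tag{7}$$
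where $E$ and $E'$ are the averages of $F'-M$ over $[x_n,y_n]$ and $[x_n,x_{n+1}]$. Put $\varepsilon=(C'sr)^\nu$ with a sufficiently large constant $C'$. By the choice of $\chi$,
$$H^{3/2}Js^\beta\varepsilon\le CJ^2s^{-\delta}\to0.\tag{8}$$

Lemma 3.2(b) gives $\|v_n\|+s(n)\|Mv_n\|\le C\kappa(n)r$. Thus $y_n$ lies within $C'sr$ of the start of the piece, and $\|E\|\le\varepsilon$. Since $s\varepsilon\le1$, (7) gives $\|w_n\|\le C\kappa(n)r$. Hence $\|x_{n+1}-x_n\|\le Cs(n)\kappa(n)r$ and $\|E'\|\le\varepsilon$. The constants in these estimates do not depend on $C'$. Now (7) and Lemma 3.2 yield
$$\mathcal E_{n+1}(M)\le\big(1+C\sqrt H\,s(n)\kappa(n)\varepsilon\big)\mathcal E_n(M).$$
At the end of a piece, $M$ changes by at most $\varepsilon$. By Lemma 3.2(c) and the resolvent identity for $Q_l$, this multiplies $\mathcal E$ by at most $1+C\sqrt HJs\varepsilon$. The product of all these factors is at most $2$ by (8). This closes the induction and proves (a).

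In the last block, use
$$Q_H(z)^{-1}=H^{-1/2}+(1-H^{-1/2})(1+\sqrt Hsz)^{-1}.$$
It gives $s(n)\|Mv_n\|\le C\kappa(n)r/\sqrt H$. By (7) and (8), $\|w_n-v_n\|\le C\kappa(n)r/\sqrt H$. Lemma 3.2(d) now gives (b).

Let $n$ be a step of size $s$ in the last block. There $\kappa(n)\le B$ and $\|v_n\|\le C\sqrt a$, so
$$\|R_n(M)v_n\|\le C(\|v_n\|+s\|Mv_n\|)\le C(\sqrt a+r/\sqrt H).$$
Repeating the estimate of $\mathcal E$ from this step on, with $1$ in place of $Q_H$, proves (c). ∎

Lemma 3.3 controls only $H$ blocks at a time. The next lemma prevents errors from accumulating over longer runs.

**Lemma 3.4:** *Let $F$ satisfy* (A1) *and $F(x^*)=0$. Consider consecutive groups of steps numbered $0,\dots,b$, with $b\ge1$. Suppose that each group has the same $D=\sum\tau_n^2>0$, has $\underline a_i\le r^2$, and satisfies*
$$\sum\tau_n^2\|w_n-v_n\|(\|v_n\|+\|w_n\|+r)\le\mu Dr^2.$$
*If the first iterate is at distance $\Delta$ from $x^*$, then*
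$$a_b\le\min\Big\{\underline a_0,\frac{2\Delta^2}{kbD}\Big\}+C\mu r^2\log(b+2).$$
*The squared distance to $x^*$ increases by at most $C\mu Dr^2b$ over these groups.*

*Proof:* Let $Z'=-F(Z)$ and $\|F(Z(0))\|\le\rho\le r$. By monotonicity, $\|F(Z(t))\|\le\rho$ for $t\geq0$. For $0\le t\le k\tau_n$, monotonicity between $y_n$ and $Z(t)$ gives
$$\begin{aligned}\frac d{dt}\|x_n-tw_n-Z(t)\|^2&\le-2\langle w_n-F(Z(t)),\tau_nv_n-tw_n\rangle\\&\le-(\tau_n-t)(\|v_n\|^2-\rho^2)+C\tau_n\|w_n-v_n\|(\|v_n\|+\|w_n\|+r).\end{aligned}$$
After integration, the coefficient of $\|v_n\|^2-\rho^2$ is $-k(2-k)\tau_n^2/2$. These inequalities telescope when $Z$ is continued from step to step.

Start $Z$ at the iterate of group $i$ with the least residual. The remaining main terms of that group have the favourable sign. With $e=C\mu r^2$ we obtain
$$\frac1{j-i}\sum_{i<l\le j}a_l\le\underline a_i+e\qquad(i<j\le b).\tag{9}$$
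Let $S_i$ be the mean of $\underline a_i,\dots,\underline a_{b-1}$. By (9), $S_{i+1}\le\underline a_i+e$, and therefore $S_{i+1}\le S_i+e/(b-i)$. Hence
$$a_b\le\underline a_{b-1}+e\le S_0+e(1+\log b).$$
Inequality (9) also gives $S_0\le\underline a_0+e$. Taking $Z\equiv x^*$ instead gives $S_0\le2\Delta^2/(kbD)+e$ and the bound on the distance. ∎

**Theorem 3.1:** *Let $k,\nu\in(0,1]$ and $\epsilon>0$. There are a sequence of positive step sizes, indices $n(N)\le N$ and a constant $C$, depending only on $k,\nu,\epsilon$, such that Algorithm 1 satisfies*
$$\|F(x_{n(N)})\|\le CN^{-\alpha^*+\epsilon}$$
*for every admissible pair and every $N\ge1$.*

*Proof:* Use Algorithm 2. During Step 1, (3) gives $\|x_n-x^*\|\le1$, so $\|v_n\|\le1$ and $\|w_n-v_n\|\le\tau$. Lemma 3.4, applied to groups of one step, bounds the final squared residual by $C\tau\log(1/\tau)$. This is at most $r_{J_0}^2$ for small $\tau$.

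Suppose that stage $J$ starts with residual at most $r=r_J$ and within distance $2$ of $x^*$. We claim that every block ends with residual at most $r'=(3C_*+2)r$. Lemma 3.3(a) proves this for the first $H$ blocks.

Assume the claim before block $b>H$. Each of the blocks $H,\dots,b$ is then the last of a run to which Lemma 3.3 applies with $r'$. So Lemma 3.4 applies to these blocks with $\mu=Cs^{-\delta}$. We have $\underline a_H\le4r^2$ and $\log b=O(J)$. The first $H$ blocks move the iterate by only $O(1/s)$. Hence, as $J\to\infty$,
$$a_b\le\min\Big\{4r^2,\frac{18}{k(b-H)s^2}\Big\}+o(r^2).$$
Lemma 3.3(c) now proves the claim for block $b$.

For the last block, the same estimates give residual at most $(C\Gamma^{-1/2}+o(1))r$. This is at most $r_{J+1}=B^{-\chi}r$ when $\Gamma$ and $J_0$ are large. The squared distance to $x^*$ increases by $O(s_J^{-\delta})$ during the stage. These increments are summable, so for large $J_0$ every stage starts within distance $2$ of $x^*$.

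A block has at most $Cs^\beta$ steps. Thus residual $s_J^{-\chi}$ is reached at a predetermined index not exceeding $Cs_J^{2\chi-2+\beta}$. Finally,
$$\frac{\chi}{2\chi-2+\beta}\to\alpha^*\qquad\text{as }\delta\downarrow0\text{ and }\beta\downarrow\beta_k.\qquad∎$$

### 3.2. A matching lower bound

We now reuse the auxiliary letters of Section 3.1 with new meanings. Fix
$$1<\beta<\beta_k,\qquad0<\delta\le\frac{(\beta-1)\nu}{300\beta(2+\nu)}.$$
Let $N$ be large, put $P=N^\delta$ and $\Lambda=(\log N)^2$, and fix any step sizes $\tau_0,\dots,\tau_{N-1}\ge0$. All estimates are uniform in these step sizes.

An *instance* is a pair satisfying (A1)–(A3) with $x^*=0$ and with constants bounded independently of $N$ in place of $1$. Step $n$ *starts at time* $T_n=k\sum_{l<n}\tau_l$. For an interval $I$ of indices, put $p_I(z)=\prod_{n\in I}p(\tau_nz)$.

Our goal is an instance with
$$\min_{n\le N}\|F(x_n)\|\ge N^{-\alpha(\beta)}P^{-153}.\tag{10}$$
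Let $\omega_*=N^{-\alpha(\beta)}P^{-152}$. The rotation $F(x)=i\omega_*x$ on $\mathbb C$, with $x_0=1$, satisfies (10) unless there is a first $N'\le N$ with
$$|p_{[0,N')}(i\omega_*)|<1/P.\tag{11}$$
In that case, its direct sum with any instance having residual at least $1$ for $N'\le n\le N$ satisfies (10). We therefore assume (11) and the following statement, and derive a contradiction.

(∗) *No instance satisfies $\|F(x_n)\|\ge1$ for all $N'\le n\le N$.*

When steps are counted or selected below, only steps $n<N'$ are meant.

**Lemma 3.5:** *Suppose that an instance has a complex coordinate $h$ whose component of $F$ is $\zeta h-f(x)$, where $\zeta=\sigma+i\omega$ and $0<\sigma\le\omega\le1$. Suppose also that $\langle F'(x)d,d\rangle\ge\frac\sigma2|d_h|^2$ for all $x,d$. Then*
$$|h(x_m)|<\max\{N^2/\sigma,\ 12\sup|f|/|\zeta|\}\qquad(m\le N').$$

*Proof:* Suppose that $Y=|h(x_m)|$ violates this bound. Put $g(h)=\sqrt{1+|h|^2}-1$. Append a variable $z\in\ell^2$, initially zero, with component
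$$(I-S)z-\sqrt\sigma\,g(h)e_0,$$
where $S$ is the right shift. The result is an instance, because $\langle(I-S)d,d\rangle\ge d_0^2/2$.

Let $m\le n\le N$. If $|h(x_n)|\ge Y/2$, the $h$-component of the residual is at least $1$. Otherwise, consider the steps $j$ from $m$ until $|h|$ first falls below $Y/2$. Since $|1-\tau\zeta|\ge(1+\tau|\zeta|)/3$, they satisfy $|h(y_j)|\ge Y/6$. Hence
$$|h(x_{j+1})-h(x_j)|\le4k\tau_jg(h(y_j)).$$
The coordinates of $z(x_n)$ therefore have sum
$$\sqrt\sigma\sum_{j<n}k\tau_jg(h(y_j))\ge\sqrt\sigma\,Y/8\ge N^2/8.$$
Only the first $2N$ coordinates can be nonzero. Summing consecutive differences bounds each of them by $\sqrt{2N}\|F(x_n)\|$. Thus $\|F(x_n)\|\ge1$ in this case too, contradicting (∗). ∎

**Lemma 3.6:** *There are constants $C_1,L_0\geq1$ such that $\tau_n\le N^{C_1}$ for all steps and the following hold.*

(a) *$|p_I(i\omega)|\le N^C$ for every interval $I$ and every $\omega\in[N^{-C_1},1]$.*

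(b) *For $u\ge1$, at most $C(Nu^{-\beta}+\log N)$ steps have $\tau_n\ge u$.*

(c) *Let $3\le u\le N^{C_1}$. Among the steps starting in any time interval of length $2u^\beta$, at most $L_0$ have $\tau_n\ge Pu$. The others satisfy $\sum\tau_n^2\le P^3u^2$.*

*Proof:* For $u\ge3$, put $\phi_u(\tau)=\tau^\beta$ if $\tau\le u$, and $\phi_u(\tau)=u^\beta(1+\log(\tau/u))$ otherwise. We claim that
$$\int_{1/u}^1\varphi(\tau\omega)\,\omega^{-1-\beta}d\omega=\tau^\beta\big(I_\beta(\tau)-I_\beta(\tau/u)\big)\ge c\phi_u(\tau)-C\min\{\tau,1\}.$$
For bounded $\tau$, the integral is $O(\tau^2)$. For large $\tau\le t_*u$, use $I_\beta(\infty)>0$ and $I_\beta(\tau/u)\le0$. For $\tau>t_*u$, the integrand is positive and it suffices to integrate over $[2/u,3/u]$. Summing the claim over $I$ gives
$$\sum_{n\in I}\phi_u(\tau_n)\le C\sum_{n\in I}\min\{\tau_n,1\}+Cu^\beta\log^+\max_{1/u\le\omega\le1}|p_I(i\omega)|.\tag{12}$$

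For $\zeta=\omega/N+i\omega$ we have $p(\tau\zeta)/p(i\tau\omega)=1+O(1/N)$ uniformly in $\tau$. So $|p_I(\zeta)|$ and $|p_I(i\omega)|$ are comparable. Lemma 3.5 with $F(h)=\zeta h$ and starting point $1$ gives $|p_{[0,N')}(i\omega)|\le CN^4$ for $1/N\le\omega\le1$. Now (12) with $u=N$ gives $\tau_n\le N^{C_1}$.

To prove (a), discard the initial factors of modulus at most $1$. We may thus assume that the first step $m$ of $I$ has $\tau_m\ge1$. Put $\mu=N^{-10C_1-10}$ and $\zeta_0=\mu^2+i\mu$, and run the method for $z\mapsto\zeta_0z$ from $z=1$. With $D_l=(k-k^2/2)\sum_{j<l}\tau_j^2$, we have
$$\log z=-\zeta_0T+\zeta_0^2D+o(\mu^2),$$
where $(T,D)$ equals $(T_l,D_l)$ at $x_l$ and $(T_l+\tau_l,D_l-\tau_l^2/2)$ at $y_l$.

The pair belonging to $y_m$ is at distance at least $k/4$ from all other pairs. For $x_l$, the first entries differ by at least $1$ if $l\le m$, and the second by at least $1/2$ if $l>m$. For $y_l$, suppose that the first entries differ by less than $k/4$. Then the earlier of the two steps is the larger, and the second entries differ by at least $k/2$.

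Hence a smooth bump $f(z)$ of radius $\mu^3$ and height $\mu^9$, centred at $z(y_m)$, vanishes at all other $x_l,y_l$. Append a coordinate $h$, initially zero, with component $\zeta h-f(z)$. Since $\|f'\|\le C\mu^6$ and $\|f''\|\le C\mu^3$, Lemma 3.5 applies. At the end of $I$,
$$|h|=k\tau_m\mu^9|p_{I\setminus\{m\}}(\zeta)|\ge c\mu^{10}|p_I(i\omega)|.$$
This proves (a). Parts (b) and (c) follow from (a) and (12). For (c), note that $\phi_u(\tau)\ge\delta u^\beta\log N$ if $\tau\ge Pu$, while $\tau^2\le P^2u^{2-\beta}\phi_u(\tau)$ otherwise. ∎

Take $L_0$ to be an integer, and fix an integer $K$ with $12K\delta\ge2+4C_1/\nu$. We next select a stretch of the iteration that contains $K+1$ well separated long steps.

**Lemma 3.7:** *Let $C_2$ be any constant. There are $s\in[P^{300},N^{C_1}]$, $\omega_0>0$, an interval $W$ of steps, and times $t_0<\dots<t_K$ with the following properties, where*
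$$u=s/P^{100},\qquad\Theta=u^\beta,\qquad\sigma=P^2/\Theta,\qquad\ell_0=\omega_0s/P^{21}.$$

(a) *$\sigma s\le P^{-148}$, $\ \omega_0\le\sigma/P$ and $P\sigma\le\ell_0^\nu$.*

(b) *In $W$ we have $\tau_n<Ps$ and $\sum\tau_n^2\le P^3s^2$. Each $t_i$ is the starting time of a step of $W$ of size at least $s$. The $t_i$ are at distance at least $\Theta$ from each other and from both ends of $W$.*

(c) *Call a step* giant *if $\tau_n\omega_0\ge\Lambda$. The other steps satisfy $\sum(\tau_n\omega_0)^2=o(1)$. Every non-giant step $m$ preceding $W$ satisfies $t_0-T_m\ge C_2\tau_m$.*

*Proof:* Put $L_1=(K+3)L_0$, and let $n_j$ count the steps of size at least $P^j$. Call $j\ge0$ *good* if $n_j\ge4L_1(n_{j+1}+1)$. Let $j^*$ be the largest good index and let $B$ be the maximum of $n_jP^{2j}$ over good $j$. If there is no good index, put $j^*=-1$ and $B=0$.

Only a bounded number of the $n_j$ are nonzero. Hence only $O(1)$ steps have size at least $P^{j^*+1}$; call them *exceptional*. For $j\le j^*$ we have $n_j\le Cn_{j'}$, where $j'$ is the first good index with $j'\ge j$. Therefore
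$$\sum_{\text{non-exceptional}}\tau_n^2\le N+CP^2B.\tag{13}$$
Since $\inf_t|p(it)|>0$, the bound $B\le N^{2\alpha(\beta)}P^{301}$ would give $|p_{[0,N')}(i\omega_*)|\ge c$, contrary to (11). So $B>N^{2\alpha(\beta)}P^{301}>N$.

Let $j$ attain $B$ and put $s=P^j$. Lemma 3.6(b) gives $B\le C(Ns^{2-\beta}+s^2\log N)$. Since $2\alpha(\beta)=1+\frac{\nu(2-\beta)}{\beta(2+\nu)}$, it follows that
$$s^\beta\ge P^{300}N^{\nu/(2+\nu)},\qquad s^{\beta-1}\ge P^{300},\qquad n_j\le CN^{2/(2+\nu)}.\tag{14}$$
In particular $\Theta\ge P^{150}s$.

Choose
$$\omega_0=\Lambda^{-2l}\min\{P^{-2}B^{-1/2},\,P/\Theta\},$$
with a bounded integer $l\ge0$, so that no exceptional step has $\Lambda^{-1}<\tau_n\omega_0<\Lambda$. Together with (13), this gives the first assertion of (c). Also $\ell_0\ge P^{-24}\min\{n_j^{-1/2},s^{1-\beta}\}$. By (14), $\ell_0^\nu\ge cP^{276}s^{-\beta}$, whereas $\sigma\le P^{152}s^{-\beta}$. This proves (a).

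Form at least $n_j/(2L_1)$ disjoint groups of $L_1$ successive steps of size at least $s$. Each group spans an interval of steps. We discard three kinds of groups.

- At most $n_j/(4L_1)$ of these intervals contain a step of size at least $Ps$.
- By (13), only $O(n_j/P)$ of the other intervals have $\sum\tau_n^2>P^3s^2$.
- For a non-giant step with $C_2\tau_m\ge\Theta$, at most $C\tau_m^2/\Theta^2$ group members start in $[T_m,T_m+C_2\tau_m]$, by Lemma 3.6(c). Altogether this affects at most $C(\omega_0\Theta)^{-2}=o(n_j)$ groups.

Some group remains; let $W$ be its interval. Mark every $L_0$-th member of the group. By Lemma 3.6(c), the marked starting times are more than $2\Theta$ apart. Omitting the first and last leaves $t_0,\dots,t_K$ with the required properties. ∎

Put $\omega=1/(P^2s)$ and $q=\lceil P^{20}\rceil$. A rotation of frequency $\omega$ is almost undamped throughout $W$. A rotation of frequency $q\omega$ is strongly amplified by a step of size $s$. We construct an operator that passes from the first frequency to the second just before each $t_i$, and back just after it.

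Call a step *small* if $\tau_n<Pu$. By Lemma 3.6(c), the small steps starting within $\Theta$ of $t_i$ satisfy
$$\sum(q\omega\tau_n)^2\le P^{-160},\tag{15}$$
and at most $L_0$ other steps start there. We can therefore choose $\sigma_i=\sigma\Lambda^{3j}$, with $i(L_0+1)\le j\le i(L_0+1)+L_0$, such that
$$\text{every step with }\ \frac1{\Lambda\sigma_i}\le|T_n-t_i|\le\frac{\Lambda}{\sigma_i}\ \text{ is small.}\tag{16}$$
Indeed, these sets of times are disjoint for different $j$. Note that $\sigma_i\ge\Lambda^3\sigma_{i-1}$ and $\sigma_i=\sigma P^{o(1)}$.

Put $R_i=P^{12i}\omega_0/\omega$. An *$i$-th signal* is an instance together with a smooth function $g:\mathcal H\to\mathbb C$ such that:

- (S1) $g(0)=0$, $|g|\le1$, $\|g'\|\le C/R_i$ and $\|g''\|\le C/R_i^2$;
- (S2) $\langle F'(x)d,d\rangle\ge c\sigma R_i^2|g'(x)d|^2$ for all $x,d$;
- (S3) $g(x_n)=g(y_n)=0$ for all steps preceding $W$;
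- (S4) there are $|\vartheta|=1$ and an interval $\mathcal I_i\subset[t_i+1/\sigma_i,t_i+7/\sigma_i]$ of length $1/\sigma_i$ such that $g(x_n)$ and $g(y_n)$ equal $\vartheta e^{-i\omega T_n}+O(P^{-30})$ whenever $T_n\in\mathcal I_i$.

To verify Hölder continuity, we use the following consequence of Lemma 3.7(a):
$$\|f'\|\le CP\sigma\ \text{ and }\ \|f''\|\le CP\sigma/\ell_0\quad\Longrightarrow\quad\|f'(x)-f'(y)\|\le C\|x-y\|^\nu.\tag{17}$$

**Lemma 3.8:** *If $C_2$ is large enough, a $0$-th signal exists.*

*Proof:* Work in $L^2((1,2);\mathbb C)$. Let $X$ be multiplication by $i\omega_0\xi$ and let $\mathbf 1$ be the constant function. The function $\int_1^2\cos(t\xi)\,d\xi$ has a unique, nondegenerate maximum at $0$ and vanishes at infinity. Hence, for $\phi(\xi)=e^{ic_0\xi}$ with small $c_0>0$, the function $\psi(t)=\operatorname{Re}\langle e^{it\xi}\phi,\mathbf 1\rangle$ satisfies
$$\psi(0)>0,\qquad\psi'(0)<0,\qquad\psi(t)\le\psi(0)-c\min\{t,1\}\quad(t\ge0).$$
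Put $\ell(x)=\operatorname{Re}\langle x-\phi,\mathbf 1\rangle$, $v=-\omega_0\psi'(0)$ and $\ell_*=v/\sigma_0$.

Fix a smooth nondecreasing $\eta:\mathbb R\to[0,1/100]$ that vanishes on $(-\infty,1]$, is constant on $[9,\infty)$, and has $\eta'>0$ on $[2,8]$. Let $n_0$ be the first index with $T_{n_0}\ge t_0+1/\sigma_0$. Define
$$F(x)=Xx+v\,\eta(\ell(x)/\ell_*)\mathbf 1,\qquad x_0=p_{[0,n_0)}(X)^{-1}\phi.$$
By Lemma 3.7(c) and (17), this is an instance.

We check that the linear iteration has $\ell(x_m),\ell(y_m)\le\ell_*$ for $m<n_0$. If $[m,n_0)$ contains a giant step, both points have norm $o(1)$, so $\ell<0$ at both. Otherwise put $t=T_{n_0}-T_m$. Then
$$\|x_m-e^{tX}\phi\|\le C\sum_{m\le n<n_0}(\omega_0\tau_n)^2=o(1)\min\{\omega_0t,1\}.$$
Thus $\ell(x_m)\le-c\min\{\omega_0t,1\}$ and $\ell(y_m)\le\ell(x_m)+C\omega_0\tau_m$. If $m$ precedes $W$, then $t\ge C_2\tau_m$, so $\ell(y_m)\le0$ for large $C_2$. If $m\in W$, then $\ell(y_m)\le C\omega_0Ps\le\ell_*$. The nonlinear term is therefore inactive before step $n_0$, and $x_{n_0}=\phi$.

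Let $Z'=-F(Z)$ with $Z(0)=\phi$. On $[0,10/\sigma_0]$ we have $\|Z-\phi\|=o(1)$, so $\ell(Z(t))$ increases at a speed between $0.98v$ and $1.02v$. Let $t(\ell)$ be its inverse function. Take a fixed smooth $\eta_1:\mathbb R\to[0,1]$, supported in $[2,8]$ and equal to $1$ on $[3,7]$, and put
$$g(x)=\eta_1(\ell(x)/\ell_*)\,e^{-i\omega t(\ell(x))}.$$
Since $|t'|\le C/v$ and $|t''|\le C\sigma_0/v^2$, (S1) holds. Property (S2) follows from $\eta'>0$ on $[2,8]$, and (S3) was shown above.

Near $\phi$, the operator $F$ has size $O(\omega_0)$ and Lipschitz constant $O(\sigma_0)$. One iteration thus differs from the nonexpansive flow by $O(\tau_n^2\sigma_0\omega_0)$. By (15) and (16), $x_n$ and $y_n$ are within $O(P^{-80}R_0)$ of $Z(T_n-T_{n_0})$ on the time interval considered. This gives (S4) with $\mathcal I_0=T_{n_0}+[4/\sigma_0,5/\sigma_0]$. ∎

**Lemma 3.9:** *Let $1\le i\le K$. If an $(i-1)$-th signal exists, then an $i$-th signal exists. Its instance has a coordinate $h$ as in Lemma 3.5, with $\operatorname{Re}\zeta=\sigma_i$ and $\sup|f|=o(\sigma_iR_i)$, such that $|h(x_n)|\ge R_i$ for some $n\in W$.*

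*Proof:* We append new variables, all initially zero, that do not influence the old ones.

*Step 1: a delay.* Put $\Omega=P\sigma$ and $A=R_{i-1}/P^2$. Let $\Delta$ be the distance from the midpoint of $\mathcal I_{i-1}$ to $t_i$, so that $\Omega\Delta\ge P^2$. In $L^2((-1,1);\mathbb C)$, let $X$ be multiplication by $i\Omega\xi$. Fix a smooth compactly supported unit vector $b$ with $b(0)\ne0$, and put $b_t=e^{-tX}b$. Then $\langle b_t,b_{t'}\rangle=\rho(\Omega(t-t'))$, where $\rho$ is a Schwartz function with $\int\rho\ne0$. Fix $\varepsilon_0>0$ with $\varepsilon_0\int(1+|t|)^{40}|\rho(t)|\,dt\le1/4$.

Append a variable $U$ in this space with component
$$(i\omega+\mathcal A)U-\Omega A\,g\,b_0,\qquad\mathcal AU=XU+\varepsilon_0\Omega(z_0b_0+z_1b_\Delta),$$
where $z_0=\langle U,b_0\rangle$ and $z_1=\langle U,b_\Delta\rangle$. We claim that there is $A'\in\mathbb C$ with $cA\le|A'|\le CA$ such that
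$$z_1(x_n),\,z_1(y_n)=A'e^{-i\omega T_n}\big(1+O(P^{-30})\big)\quad\text{if }\ \frac1{\Lambda\sigma_i}\le t_i-T_n\le\frac\Lambda{\sigma_i}.\tag{18}$$

Use the seminorm $|U|_*=\sup_t|\langle U,b_t\rangle|$. The function $t\mapsto\langle U,b_t\rangle$ has Fourier support in $[-\Omega,\Omega]$, so Bernstein's inequality gives $|XU|_*\le\Omega|U|_*$. Duhamel's formula and the choice of $\varepsilon_0$ give $|e^{-t\mathcal A}U|_*\le2|U|_*$ for $t\ge0$.

Let $\pi_n$ be the product of $p(i\omega\tau_l)$ over the steps $l<n$ of $W$. Then $|\pi_n|=1+o(1)$. Put $\tilde g(t)=g(y_n)/\pi_n$ on $[T_n,T_{n+1})$ for $n\in W$, and $\tilde g=0$ elsewhere. Let $V$ solve
$$V'=-\mathcal AV+\Omega A\tilde g\,b_0,$$
with $V=0$ before $W$. Duhamel's formula gives $|V|_*\le CA$.

Expanding one iteration shows that $V_n=U(x_n)/\pi_n$ performs an Euler step of length $k\tau_n$ for this equation, with an error $O(\tau_n^2\omega\Omega(A+|V_n|_*))$ in the seminorm. The error of the Euler step itself obeys the same bound. Since $\omega\Omega\sum_W\tau_n^2\le P^{-146}$, we obtain
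$$|V_n-V(T_n)|_*\le CAP^{-146}.\tag{19}$$

Now measure time in units of $1/\Omega$ and put $\rho_+=\rho1_{[0,\infty)}$. For the solution $V$, Duhamel's formula gives, uniformly in time,
$$\begin{aligned}z_0&=\rho_+*(A\tilde g-\varepsilon_0z_0)+O(AP^{-40}),\\ z_1(\cdot+\Omega\Delta)&=\rho*(A\tilde g-\varepsilon_0z_0)-\varepsilon_0\rho_+*z_1(\cdot+\Omega\Delta)+O(AP^{-40}).\end{aligned}$$
The errors come from the tails of $\rho$ beyond $\Omega\Delta$. Solving by Neumann series yields
$$z_1(\cdot+\Omega\Delta)=A\,\mathcal K*\tilde g+O(AP^{-40}),$$
where
$$\int(1+|t|)^{40}|\mathcal K|\le C,\qquad\int\mathcal K=\Big(1+\varepsilon_0\int\rho_+\Big)^{-2}\int\rho\ne0.$$

By (S4) and (15), $\tilde g$ is constant up to $O(P^{-30})$ on $\mathcal I_{i-1}$, apart from one step at its left end. The times in (18), shifted back by $\Delta$, are at least $P^{0.9}$ rescaled units from the ends of that interval. So $\langle V,b_\Delta\rangle$ is constant at those times up to $O(AP^{-30})$, with modulus comparable to $A$. Together with (15), (16) and (19), this proves (18).

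*Step 2: two fast rotations.* Fix a smooth $\eta_2:[0,\infty)\to[0,1]$ that vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. For $j\in\{q,q+1\}$, append a complex coordinate $h_j$ with component $\zeta_jh_j-f_j$, where
$$\zeta_j=\sigma_i+ij\omega,\qquad f_j=\frac{\sigma A}{Pq}\,\eta_2\Big(\frac{2|z_1|}{|A'|}\Big)\Big(\frac{z_1}{|z_1|}\Big)^j.$$
The couplings $\Omega Ag$ and $f_j$ have first derivatives $O(\sigma/P)$ and second derivatives $O(\sigma/(P\ell_0))$, because $A/q\ge\ell_0$. Thus (17) applies.

Apart from these couplings, the quadratic form of the derivative is at least
$$c\sigma R_{i-1}^2|g'd|^2+\varepsilon_0\Omega\big(|d_{z_0}|^2+|d_{z_1}|^2\big)+\sigma_i\sum_j|d_{h_j}|^2.$$
The couplings subtract at most
$$\frac{C\sigma}{P}\Big(R_{i-1}|g'd|\,|d_{z_0}|+|d_{z_1}|\sum_j|d_{h_j}|\Big).$$
Hence the enlarged pair is an instance, and
$$\langle F'(x)d,d\rangle\ge\frac{\sigma_i}2\sum_j|d_{h_j}|^2.\tag{20}$$

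*Step 3: amplification.* Fix $j$, omit it from the notation, and put $Y=\sup|f|/\sigma_i=R_{i-1}P^{-23+o(1)}$. With $h_n=h(x_n)$, the iteration reads
$$h_{n+1}=p(\tau_n\zeta)h_n+k\tau_nf(y_n)-k\tau_n^2\zeta f(x_n).\tag{21}$$
In $W$ we have $\tau_n\sigma_i\le1/4$. Since the roots of $p$ have real part $1/2$,
$$c(1+\tau_n|\zeta|)^2\le|p(\tau_n\zeta)|\le|p(ij\omega\tau_n)|.\tag{22}$$
By (S3), $h$ vanishes before $W$. So Lemma 3.6(a) gives $|h_n|\le N^CY$ throughout $W$.

On the time interval in (18), $f=\sigma_iYe^{-ij\omega T_n}(\vartheta'+O(P^{-10}))$ at both $x_n$ and $y_n$, with a fixed $|\vartheta'|=1$. Thus $\tilde h_n=e^{ij\omega T_n}h_n$ satisfies
$$\tilde h_{n+1}=\big(1-k\tau_n\sigma_i+O((q\omega\tau_n)^2)\big)\tilde h_n+k\tau_n\sigma_iY(\vartheta'+o(1)).$$
This interval has length at least $\Lambda/(2\sigma_i)$, and $N^Ce^{-\Lambda/2}\to0$. By (15), $|h|=Y(1+o(1))$ at its end.

Next let $I$ consist of the steps with $|T_n-t_i|<1/(\Lambda\sigma_i)$. At most $L_0$ of them are not small. The small ones contribute a factor of modulus $1+o(1)$ to every partial product. By (22), the partial product ending with step $n$ therefore has modulus at least $c(1+\tau_n|\zeta|)$. After (21) is divided by these products, the forcing terms sum to at most $C\sigma_iY\sum_I\tau_n=o(Y)$. Since $I$ contains a step of size at least $s$, at its end we have
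$$|h|\ge c(q\omega s)^2Y\ge cP^{36}Y.$$

From then until time $t_i+2/\sigma_i$, all steps are small and the forcing contributes $O(Y)$. By (15), for $T_n\in\mathcal I_i:=[t_i+1/\sigma_i,t_i+2/\sigma_i]$,
$$h_j(x_n),\,h_j(y_n)=Y_je^{-\zeta_j(T_n-t_i)}\big(1+O(P^{-36})\big),\qquad|Y_j|\ge R_{i-1}P^{13-o(1)}.$$
These values exceed $R_i=P^{12}R_{i-1}$ in modulus. Define
$$g_{\rm new}=\eta_2\Big(\frac{|h_q|}{R_i}\Big)\,\eta_2\Big(\frac{|h_{q+1}|}{R_i}\Big)\,\frac{h_{q+1}\overline{h_q}}{|h_{q+1}h_q|}.$$
The two frequencies differ by $\omega$, which gives (S4). Properties (S1) and (S3) are immediate, and (S2) follows from (20). ∎

**Theorem 3.2:** *Let $k,\nu\in(0,1]$ and $\epsilon>0$. There is $N_0=N_0(k,\nu,\epsilon)$ with the following property. For every $N\ge N_0$ and all predetermined $\tau_0,\dots,\tau_{N-1}\ge0$, there is an admissible pair, in a space of dimension at most $2N+2$, for which Algorithm 1 satisfies*
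$$\min_{n\le N}\|F(x_n)\|\ge N^{-\alpha^*-\epsilon}.$$

*Proof:* Under (11) and (∗), Lemmas 3.8 and 3.9 produce a $K$-th signal. Its constants are bounded because $K$ is fixed. We have $\sigma\ge N^{-2C_1}$ and $R_0\ge\ell_0\ge N^{-2C_1/\nu}$. The choice of $K$ therefore gives $R_K\ge N^2/\sigma_K$. The last assertion of Lemma 3.9 now contradicts Lemma 3.5.

Thus every step size sequence has an instance satisfying (10), with constants at most some $C_0$ independent of the sequence and of $N$. Apply this to $(\tau_n/C_0^2)$ and rescale as in Section 2. We obtain an admissible pair with all residuals at least $C_0^{-3}N^{-\alpha(\beta)-153\delta}$. Take $\beta$ close to $\beta_k$ and $\delta$ small.

Finally, restrict $F$ to the span of $x_0,v_0,\dots,v_N,w_0,\dots,w_{N-1}$ and project its values onto that span. This preserves admissibility, the iterates and their residuals. ∎

**Corollary 3.1:** *Fix $k,\nu\in(0,1]$ and let*
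$$\mathcal R_N=\inf_{\tau_0,\dots,\tau_{N-1}\ge0}\ \sup_{(F,x_0)\text{ admissible}}\|F(x_N)\|,$$
*where the dimension is unrestricted. Then $\mathcal R_N=N^{-\alpha^*+o(1)}$. The same holds with $\min_{n\le N}\|F(x_n)\|$ in place of $\|F(x_N)\|$.*

*Proof:* Combine Theorems 3.1 and 3.2. For the upper bound, set the step sizes from index $n(N)$ on equal to zero. ∎

**Remark 3.2:** The exponent has a simple interpretation. Linear stability allows about one step of size $s$ in every $s^{\beta_k}$ iterations. At residual $r$, the derivative varies by $(sr)^\nu$ across such a step. The two theorems show that this variation becomes harmful when $s^{\beta_k}(sr)^\nu$ reaches order one. About $(sr)^{-2}$ long steps are needed, so $N\approx s^{\beta_k}(sr)^{-2}$. Eliminating $s$ gives $r\approx N^{-\alpha^*}$.

## 4. Numerical values of the exponent

Table 1 evaluates formula (2); it does not report experiments. The value $k=0.8$ is the one used in the comparisons of [3].

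**Table 1.** The optimal exponent $\alpha^*$ for predetermined step sizes.

| | $k=1$ | $k=0.8$ | $k=0.5$ | $k=0.1$ | $k\to0$ |
|---|---|---|---|---|---|
| $\nu=1/2$ | 0.533 | 0.541 | 0.554 | 0.580 | 0.600 |
| $\nu=1$ | 0.556 | 0.568 | 0.590 | 0.633 | 0.667 |

**Remark 4.1:** For admissible problems and predetermined nonnegative step sizes, three conclusions follow.

- If $k<k'$, a suitable sequence with ratio $k$ beats every sequence with ratio $k'$ by a power of $N$ in the worst case.
- Nonlinearity has a definite cost. For $k=1$, the biaffine exponent $2/3$ of [9] falls to $5/9$ for operators with a Lipschitz derivative.
- We always have $\alpha^*<2/3$, so no fixed $k\in(0,1]$ reaches the order $N^{-1}$ of anchored methods.

## 5. Conclusions

We determined the optimal convergence exponent of the extragradient method with a fixed ratio $k\in(0,1]$ and predetermined nonnegative step sizes, for unconstrained monotone Lipschitz equations with a Hölder continuous derivative. In this setting, the parameter used by Xie, Cai and Tan improves the order of convergence when it is combined with non-monotone step sizes, and (2) gives the exact gain. The results do not cover constraints, pseudomonotone operators, variable ratios or self-adaptive rules. In particular, the hard operator of Section 3.2 is built from the whole step size sequence, so the proof leaves open whether a self-adaptive rule can exceed $\alpha^*$.

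## References

[1] Korpelevich GM. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody. 1976;12:747–756.

[2] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl. 2011;148:318–335.

[3] Xie Z, Cai G, Tan B. Inertial subgradient extragradient method for solving pseudomonotone equilibrium problems and fixed point problems in Hilbert spaces. Optimization. 2024;73:1329–1354.

[4] Hsieh YG, Iutzeler F, Malick J, Mertikopoulos P. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. NeurIPS; 2020.

[5] Diakonikolas J, Daskalakis C, Jordan MI. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS; 2021.

[6] Gorbunov E, Loizou N, Gidel G. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS; 2022.

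[7] Golowich N, Pattathil S, Daskalakis C, Ozdaglar A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT; 2020.

[8] Yoon T, Ryu EK. Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm. ICML; 2021.

[9] Wu Y, Zheng W, Cai Y, Luo H. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764; 2026.

[10] Altschuler JM, Parrilo PA. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math Program. 2025.

[11] Ma J, Chen Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418; 2026.

[12] Ye Y, Liu K. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152; 2026.

[13] Jeong Y, Hong Y. Silver rate is sharp for gradient descent. arXiv:2611.30100; 2026.

[14] Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML; 2013.

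[15] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.

[16] von Neumann J. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math Nachr. 1951;4:258–281.
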